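# How Much Robustness Does Symmetry Buy? A Fourth-Root Law for Well-Separated Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Richardson and Weiss proposed the Bayes-optimal classifier of a *symmetric* mixture of factor analyzers as a benchmark for adversarial robustness. As the noise vanishes, it withstands perturbations up to half the distance between the classes, in any dimension. We determine how much of this guarantee survives at positive noise.

Consider Gaussian mixtures in $\mathbb R^N$ with noise level $\sigma$, in which the generating component can be identified with error $e^{-L}$. For large $N$ and $\ln N\le L\le cN$, the worst-case ratio of the best robust radius to the median Bayes margin has order

$$(N/L)^{1/4}+(\Delta/L)^{1/2}.$$

Here $\Delta$ measures covariance asymmetry and is zero for symmetric mixtures. The first term is attained even with equal weights, equal spherical covariances and a transitive symmetry group. For $K$ equally weighted spherical components, $N$ can be replaced by $\min(N,\ln K)$, and this is again optimal. Finally, we construct such perfectly symmetric datasets on which a linear classifier has radius $\sigma N^{1/6}$, while the Bayes-optimal classifier is fooled at almost every point by a perturbation of norm $\sigma N^{-\alpha}$, for a small absolute $\alpha>0$. All our examples use very many components.

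**Keywords:** Adversarial Examples, Bayes Optimal, Gaussian Mixtures, Linear Codes, Lower Bounds

## 1 Introduction

When a trained classifier is brittle, the fault may lie with the training or with the data. Richardson and Weiss (2020) separated these possibilities by sampling images from a mixture of factor analyzers (MFA), whose Bayes-optimal classifier is known. They showed that strongly unequal covariances can make this classifier vulnerable. In contrast, if all covariances share a spectrum and the components are well separated, its margin as the noise $\sigma\to0$ is at least $d/2$, where $d$ is the distance between the classes. They concluded that symmetry, rather than dimension, decides whether the optimal classifier is robust.

That limit is taken with the dimension and the components fixed. One would like a guarantee at positive noise, saying that on symmetric, well-separated data the Bayes-optimal classifier is about as robust as any classifier. We show that this is false, and we find the exact order of what is lost.

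Suppose the generating component can be recovered with error $e^{-L}$. The table gives the worst-case ratio of the best robust radius to the median Bayes margin, up to absolute constants.

| Datasets in $\mathbb R^N$ | Worst-case ratio | Range |
|---|---|---|
| Asymmetry at most $\Delta\le N$ | $(N/L)^{1/4}+(\Delta/L)^{1/2}$ | $C\le\ln N\le L\le cN$ |
| Symmetric MFA, any rank | $(N/L)^{1/4}$ | $C\le L\le cN$ |
| At most $K$ equal-weight spherical components | $(\min(N,\ln K)/L)^{1/4}$ | $C\le L\le c\min(N,\ln K)$ |
| The same, with a transitive symmetry group | unchanged | unchanged |

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. In the worst case, symmetry takes the square root of the loss, from $(N/L)^{1/2}$ to $(N/L)^{1/4}$, and does no more.

One might still hope that perfect symmetry keeps the margin above the noise level. It does not. In our last symmetric example, the whole adversarial perturbation has polynomially less energy than the noise in a single pixel.

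Section 2 gives the setting and the theorems, and Section 3 explains the mechanism. Section 4 covers earlier work. All proofs are in Appendix A.

## 2 A Finite-Noise Setting for Measuring the Cost of Optimality

### 2.1 Datasets, margins and symmetry

A *dataset* is a finite Gaussian mixture on $\mathbb R^N$. Component $a$ has a label $y_a\in\{\pm1\}$, a positive weight, and the law

$$\mathcal N(\mu_a,\Sigma_a),\qquad \Sigma_a=A_aA_a^T+\sigma^2I .$$

A sample is $x=u+\sigma g$, where $u=\mu_a+A_az$ is the *clean image* and $z,g$ are standard Gaussian. The rank of $A_a$ is unrestricted, so every $\Sigma_a\succeq\sigma^2I$ is allowed. Let $d$ be the least distance between two subspaces $\mu_a+\operatorname{range}(A_a)$ with different labels.

The *assignment error* is the probability that the most probable component given $x$ is not the one that generated $x$. Richardson and Weiss assume that assignments within a class are certain, and also that they are unchanged by perturbations smaller than $d/2$. We use a small assignment error in place of the first assumption, and we drop the second.

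The *Bayes margin* $r$ of a sample is its distance to the set where the wrong label has posterior probability at least $1/2$.

A classifier is *$R$-robust* if, for every component $a$ and every clean image $u$ of that component, with probability at least $1/2$ it outputs $y_a$ on the whole open ball of radius $R$ around $u+\sigma g$. The *loss* of a dataset is the supremum of such $R$, divided by the median of $r$.

We measure *asymmetry* by

$$\sigma^2\max_{a,b}\left|\operatorname{tr}\Sigma_a^{-1}-\operatorname{tr}\Sigma_b^{-1}\right|\in[0,N].$$

It is zero for a *symmetric* MFA, in which all $A_a$ have the same singular values.

A dataset is *perfectly symmetric* if all weights are equal, all covariances are $\sigma^2I$, and a group of isometries permutes the components transitively, with each element either preserving or swapping the two classes.

### 2.2 Provably robust optimal classifiers

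**Theorem 1: *Symmetric* and *asymmetric* MFA.** Suppose a dataset has assignment error at most $e^{-L}$, has asymmetry at most $\Delta$, and admits an $R$-robust classifier. Put

$$\theta=\frac{L}{L+\Delta+\sqrt{NL}}.$$

Then, with probability at least $1-12e^{-L/11}$,

$$r\ \ge\ \max\left\{\frac{\sqrt\theta\,R}{20},\ \ \frac{\theta\,d}{100},\ \ \frac{\sigma\sqrt{\theta L}}{20}\right\}.\tag{1}$$

The bound does not depend on the number of components, their weights or their rank. For equal weights and spherical covariances there is a version that does not depend on the dimension.

**Theorem 2: *Equal-weight* spherical mixture.** Suppose a dataset has $K$ equally weighted components with covariance $\sigma^2I$, has assignment error at most $e^{-L}$, and admits an $R$-robust classifier. Then (1) holds, with the same probability, for

$$\theta=\frac{L}{L+\sqrt{L\ln K}}.$$

### 2.3 Provably vulnerable optimal classifiers

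In each of the following examples, one coordinate has law $\mathcal N(y_aR,\sigma^2)$. Its sign is an $R$-robust linear classifier. This classifier also has margin at least $R/2$ on all but a fraction $e^{-R^2/8\sigma^2}$ of the data.

**Theorem 3: *Perfectly symmetric*, with the largest loss.** Let $n_*=\min(N,\ln K)$ and $1\le L\le cn_*$. There is a perfectly symmetric dataset in $\mathbb R^N$, with at most $K$ components and assignment error at most $e^{-L}$, such that:

- $d\ge c\sigma\sqrt{n_*}$;
- a linear classifier is $R$-robust with $R\ge c\sigma(n_*L)^{1/4}$;
- $r\le C\sigma\sqrt L$ with probability at least $1-e^{-L}$.

This one example attains the first two terms of (1) together, up to constants. In particular, $\sigma/d\to0$ does not guarantee any fixed fraction of the margin $d/2$.

**Theorem 4: *Perfectly symmetric*, with margin below the noise.** There is an absolute $\alpha>0$ with the following property. For every large $N$ there is a perfectly symmetric dataset in $\mathbb R^N$, with assignment error at most $e^{-N^\alpha}$, such that:

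- a linear classifier is $\sigma N^{1/6}$-robust;
- $r\le\sigma N^{-\alpha}$ with probability at least $1-e^{-N^\alpha}$.

Our proof gives a very small $\alpha$. The third term of (1) shows that $\alpha$ cannot exceed $1/4$.

**Theorem 5: *Asymmetric*, with the largest loss.** Let $N\ge C$, $L\ge\ln N$ and $CL\le\Delta\le N$. There is a dataset in $\mathbb R^N$, with asymmetry at most $\Delta$ and assignment error at most $e^{-L}$, such that:

- a linear classifier is $R$-robust with $R=2\sigma\sqrt L$;
- $r\le CR\sqrt{L/\Delta}$ with probability at least $1-e^{-L}$.

### 2.4 The worst-case loss

These theorems prove the table in the introduction. Its upper bounds are Theorems 1 and 2. Its lower bounds are Theorem 3 and, when $\Delta\ge\sqrt{NL}$, Theorem 5.

Asymmetry therefore changes the order of the worst-case loss exactly when $\Delta\gg\sqrt{NL}$. For example, take rank-$k$ components with arbitrary loadings and isotropic noise variances in $[\sigma^2,(1+\zeta)\sigma^2]$. Their asymmetry is at most $k+\zeta N$. If $k\le\sqrt{NL}$ and $\zeta\le\sqrt{L/N}$, they have the same guarantee as a symmetric MFA, up to a constant.

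## 3 Constructions: Why Is Symmetry Not Enough?

This section is informal, and takes $\sigma=1$.

A rival component trails the true one by some deficit in log-likelihood. An attacker closes that deficit at rate $D$, the distance between the two components' denoised versions of $x$. The margin is therefore roughly the deficit divided by $D$.

Inflating the noise by a factor $1+c\sqrt{L/N}$ cannot make an event of probability $e^{-L}$ likely, so the components stay separated. Under symmetry, this inflation helps a rival by about $D^2\sqrt{L/N}$. The deficit must have been at least that large. For a rival with the other label, it is also at least of order $R^2$. This gives

$$r\ \gtrsim\ \min_D\frac{R^2+D^2\sqrt{L/N}}{D}\ \asymp\ R\,(L/N)^{1/4}.$$

For Theorem 3 we place the means on a random linear code just below capacity. A typical sample then has rivals at distance $\sqrt N$ with deficit only $\sqrt{NL}$. An extra coordinate that reveals the label, with $R^2\asymp\sqrt{NL}$, gives a linear classifier a large margin. It increases the deficit by only a constant factor.

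The deficit must exceed the random fluctuations of the log-likelihood, or the components would not be separated. These fluctuations usually have order $D$, which keeps the margin above the noise level. Theorem 4 needs a code in which they are much smaller. We repeatedly place many copies of a code side by side and impose random parity checks. Each round multiplies our lower bound on $D$ by 256, but the scale of the fluctuations by only 128.

## 4 Related Work

The closest work is Richardson and Weiss (2020), from whom we take the model and the question. Their limiting theorem is consistent with our examples, which show that the limit is not uniform over datasets. Tsipras et al. (2019) showed that weakly informative features can make every very accurate classifier vulnerable in $\ell_\infty$. Bhagoji et al. (2019) and Dobriban et al. (2020) found optimal robust classifiers for models with a single Gaussian per class.

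Pal et al. (2023) give conditions under which some robust classifier exists. Emmanouilidis et al. (2026) specialize these to Gaussian mixtures and certify the quadratic discriminant pointwise, in terms of the score gap and score gradients at the input. Our inequality (2) is the same kind of local estimate. What we add is control of these quantities at a typical sample, with matching examples. The use of Gaussian isoperimetry to pass from margin to error in noise follows Ford et al. (2019).

The exponent $1/4$ is familiar in convex geometry. Ball (1993) proved that convex sets have Gaussian surface area $O(N^{1/4})$. Nazarov (2003) showed that random polytopes attain this order, and he also proved the bound $O(\sqrt{\ln K})$ for $K$ facets (see Klivans et al., 2008). Our noise inflation and the random components of Theorem 5 are inspired by his arguments. These results do not give ours, however. MFA decision cells need not be convex, Theorem 2 has the fourth root of $\ln K$, and Nazarov's polytopes do not come from a partition into congruent cells. We know of no earlier perfectly symmetric, well-separated example with a margin polynomially below the noise.

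Random parity checks go back to Elias (1955), and the square-root backoff from capacity is standard (Polyanskiy et al., 2010). Tillich and Zémor (2004) show that a large minimum distance forces a sharp decoding threshold. Our proof of Theorem 2 goes the other way, and limits the sharpness in terms of $\ln K$. It uses the filtering identity behind Duncan (1970) and stochastic localization (Eldan, 2013).

The exchangeability in Lemma A.2 is the Nishimori identity (Nishimori, 2001). The iteration behind Theorem 4 imitates the recursion $f\mapsto(f_1+\dots+f_T-y)_+$ of Derrida and Retaux (2014). We use it to produce a form of superconcentration (Chatterjee, 2014).

## 5 Discussion

At positive noise, covariance asymmetry and suboptimal learning are not the only reasons why a classifier may fall short of the available robustness. A crowd of well-separated components can have the same effect on the Bayes-optimal classifier, even when all components play identical roles.

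The effect needs many components. For equal-weight spherical data, Theorem 2 shows that a large loss $\lambda$ requires $\ln K\ge cL\lambda^4$. The experiments of Richardson and Weiss use few components and very small noise, and our results cast no doubt on them. What our results limit is the extension of their guarantee to richer models.

Our symmetric examples have short descriptions and are easy to sample, but we do not claim that their Bayes-optimal classifiers are efficiently computable. We also leave open the best exponent $\alpha\in(0,1/4]$ in Theorem 4.

## Appendix A. Proofs

By scaling, we take $\sigma=1$. Examples built in a smaller dimension are padded with coordinates of pure noise, which changes none of their stated properties.

### A.1 Proof of Theorem 1 – *Symmetric* and *Asymmetric* MFA

Put $\varepsilon=e^{-L}$ and $t=\theta/10\le1/10$. We may assume $L\ge4$, since otherwise the claim is empty. Let $a$ be the generating component and $\pi_b(x)$ the posterior probability of component $b$. Define

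$$\rho_b=\frac{\pi_b}{\pi_a},\qquad S=\sum_{b\ne a}\rho_b,\qquad s_b=\Sigma_b^{-1}(x-\mu_b),\qquad D_b=\|s_a-s_b\|.$$

The function $\ln\rho_b$ is quadratic, and its Hessian $\Sigma_a^{-1}-\Sigma_b^{-1}$ has norm at most 1. Hence

$$\left|\ln\rho_b(x+\delta)-\ln\rho_b(x)-\langle s_a-s_b,\delta\rangle\right|\le\tfrac12\|\delta\|^2.\tag{2}$$

Also,

$$\mathbb E[1-\pi_a]=\mathbb E\Big[1-\sum_b\pi_b^2\Big]\le2\,\mathbb E\big[1-\max_b\pi_b\big]\le2\varepsilon,\qquad\text{so}\qquad \Pr(S>1)\le4\varepsilon.\tag{3}$$

We first reduce the theorem to one estimate. The reduction holds for any $\theta\in(0,1]$.

**Lemma A.1.** Outside an event of probability at most $8\sqrt\varepsilon$, we have $S\le1$, and the inequality

$$\sum_{b\ne a}\rho_b\,e^{tD_b^2/4}\le e^{L/4}\tag{4}$$

implies (1).

**Proof:** The Gaussian isoperimetric inequality (Borell, 1975) implies that if a set has $\mathcal N(u,I)$-measure at least $1/2$, then its $R$-neighbourhood has measure at least $1-e^{-R^2/2}$. So an $R$-robust classifier has error at most $e^{-R^2/2}$. The Bayes error is therefore at most $e^{-\Lambda}$, where $\Lambda=\max(L,R^2/2)$.

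By the argument of (3), the posterior probability of the wrong label has mean at most $2e^{-\Lambda}$. It exceeds $\frac12e^{-\Lambda/2}$ with probability at most $4\sqrt\varepsilon$. Exclude this event and the event $S>1$. Then $\sum_{b:y_b\ne y_a}\rho_b\le e^{-\Lambda/2}$. By (4) and Cauchy–Schwarz,

$$\sum_{b:\,y_b\ne y_a}\rho_b\,e^{tD_b^2/8}\le e^{-\Lambda/8}.\tag{5}$$

By (2), a perturbation of norm $\ell$ increases $\ln\rho_b$ by at most $\ell D_b+\ell^2/2$. We bound this in two cases.

If $\ell^2\le\theta\Lambda/200$, then

$$\ell D_b+\frac{\ell^2}2\le\frac{tD_b^2}8+\Big(\frac2t+\frac12\Big)\ell^2<\frac{tD_b^2}8+\frac\Lambda8 .$$

Now let $\ell\le td/10$. The point $x-s_b=\mu_b+A_bA_b^Ts_b$ lies in the subspace of component $b$, and likewise for $a$. So $D_b\ge d$ whenever $y_b\ne y_a$, and then $\ell D_b+\ell^2/2\le tD_b^2/8$.

In both cases (5) shows that, after the perturbation, component $a$ alone outweighs the whole wrong class. Since $\sqrt{\theta\Lambda/200}\ge\sqrt\theta\max(R,\sqrt L)/20$, this proves (1). $\square$

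**Proof of Theorem 1:** The choice of $\theta$ gives $t^2N\le L/100$ and $t\Delta\le L/10$.

*Inflating the noise.* Let $x^+=x+ts_a$. Given $a$, this is Gaussian with mean $\mu_a$. Its variances along the eigenvectors of $\Sigma_a$ are those of $x$ multiplied by factors $v_i\in[1,1+3t]$. The likelihood ratio of $x^+$ with respect to $x$ thus has second moment

$$\prod_i\big(1-(v_i-1)^2\big)^{-1/2}\le e^{9t^2N}.$$

By Cauchy–Schwarz and (3),

$$\Pr\big(S(x^+)>1\big)\le\big(4\varepsilon\,e^{9t^2N}\big)^{1/2}\le2\varepsilon^{0.455}.$$

*Comparing score norms.* Let $\xi_b=\|s_b\|^2-\operatorname{tr}\Sigma_b^{-1}$. Given $a$, the variable $\xi_a$ has the law of $\sum_i\kappa_i(g_i^2-1)$ with $\kappa_i\in(0,1]$. Since $\mathbb Ee^{\lambda(g_i^2-1)}\le e^{2\lambda^2}$ for $|\lambda|\le1/4$, we get $\mathbb Ee^{\pm t\xi_a/2}\le e^{t^2N/2}$. Moreover, $\mathbb E\sum_b\pi_be^{t\xi_b/2}=\mathbb Ee^{t\xi_a/2}$. By Markov's inequality, outside probability $2\varepsilon^{0.095}$,

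$$e^{-t\xi_a/2}\le e^{L/10},\qquad\sum_b\pi_be^{t\xi_b/2}\le e^{L/10}.\tag{6}$$

*Combining the two.* Exclude these events and that of Lemma A.1, which together have probability at most $12\varepsilon^{1/11}$. As $\pi_a\ge1/2$, (6) gives $t\xi_a\le L/5+2\ln2$. Hence $t^2\|s_a\|^2\le0.03L+0.14$. By (2) with $\delta=ts_a$,

$$\sum_{b\ne a}\rho_be^{t\langle s_a-s_b,s_a\rangle}\le S(x^+)\,e^{t^2\|s_a\|^2/2}\le e^{0.015L+0.07}.$$

By (6),

$$\sum_{b\ne a}\rho_be^{t(\|s_b\|^2-\|s_a\|^2)/2}\le2e^{L/5+t\Delta/2}\le2e^{L/4}.$$

Finally, $D_b^2=2\langle s_a-s_b,s_a\rangle+\|s_b\|^2-\|s_a\|^2$. By Cauchy–Schwarz, the left side of (4) is at most the geometric mean of the last two bounds. This is at most $e^{L/4}$ for $L\ge4$. $\square$

### A.2 Proof of Theorem 2 – *Equal-Weight* Spherical Mixture

**Proof:** Now $t=\theta/10$ satisfies $t^2\ln K\le L/100$. We first show that the mixture with shrunken means $(1-t)\mu_b$ has assignment error at most $\varepsilon^{0.48}$.

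Under a measure $P$, let $a$ be uniform and let $X_\tau=\tau\mu_a+W_\tau$ for $\tau\in[0,1]$, where $W$ is an independent Brownian motion. The posterior at time $\tau$ is

$$\pi_b^\tau\propto\exp\big(\langle\mu_b,X_\tau\rangle-\tau\|\mu_b\|^2/2\big).$$

Its mean $m_\tau=\sum_b\pi_b^\tau\mu_b$ is a bounded Lipschitz function of $X_\tau$. Put

$$M=\int_0^1\langle\mu_a-m_\tau,dW_\tau\rangle,\qquad V=\int_0^1\|\mu_a-m_\tau\|^2\,d\tau.$$

Itô's formula gives $M+V/2=\ln(K\pi_a^1)\le\ln K$.

Define $Q$ by $dQ/dP=\exp(-tM-t^2V/2)$. For $\lambda=-2t-4t^2$ we have $\lambda^2\le6t^2$, and so

$$-2tM-t^2V\le\big(\lambda M-\lambda^2V/2\big)+4t^2\big(M+V/2\big).$$

The exponential of the first bracket has mean 1. Hence $\mathbb E_P(dQ/dP)^2\le K^{4t^2}$. The decoder $\arg\max_b\pi_b^1$ has error at most $\varepsilon$ under $P$. By Cauchy–Schwarz, its error under $Q$ is at most $K^{2t^2}\sqrt\varepsilon\le\varepsilon^{0.48}$.

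Under $Q$, the index $a$ is still uniform. By Girsanov's theorem,

$$Y_\tau:=X_\tau-t\int_0^\tau m_{\tau'}\,d\tau'=\tau(1-t)\mu_a+\widetilde W_\tau,$$

where $\widetilde W$ is a Brownian motion independent of $a$. The path $Y$ determines $X$, because this integral equation has a Lipschitz coefficient. So the decoder is a function of $Y$. Since $Y_1$ is a sufficient statistic for $a$, the optimal decoder based on $Y_1$ does at least as well. This proves the claim about the shrunken mixture.

Now sample both mixtures with the same $a$ and the same noise $g$. In the original mixture, $D_b=\|\mu_b-\mu_a\|$ and $\rho_b=\exp(\langle g,\mu_b-\mu_a\rangle-D_b^2/2)$. The corresponding ratios in the shrunken mixture are $(\rho_be^{tD_b^2/2})^{1-t}$. By (3), their sum over $b\ne a$ is at most 1 outside probability $4\varepsilon^{0.48}$. In that case $\sum_{b\ne a}\rho_be^{tD_b^2/2}\le1$, which implies (4). Lemma A.1 completes the proof. $\square$

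### A.3 Proof of Theorem 3 – *Perfectly Symmetric*, with the Largest Loss

Let $\mathcal C\subseteq\mathbb F_2^n$ be a linear code. We identify a word $b$ with its support, and give it the density $\varphi_b$ of $\mathcal N(2(-1)^b,I)$. Draw $x\sim\varphi_0$ and put

$$\rho_b(x)=\frac{\varphi_b(x)}{\varphi_0(x)}=e^{-4\sum_{j\in b}x_j},\qquad Z=\sum_{b\in\mathcal C}\rho_b,\qquad f=\ln Z\ge0,\qquad\pi(b)=\frac{\rho_b}Z.$$

Given $x$, let $b$ and $b'$ be independent draws from $\pi$. Write $m=\mathbb E|b|$.

**Lemma A.2.**

1. $-\ln\pi(b)$ has the same law as $f$, and $\mathbb E|b\setminus b'|=m/2$.
2. If $Z'$ is the sum of $\rho$ over a subcode of index at most $2^q$, then $\mathbb E[Z/Z']\le2^q$.
3. If $\mathbb Ee^{f/B}\le1+4p$, then $\ln\mathbb Ee^{\lambda(f-\mathbb Ef)}\le4p\lambda^2B^2$ for $|\lambda|\le1/B$.

**Proof:** (1) Generate $x$ from a uniformly random codeword $a$ instead of from 0. Sign changes reduce this experiment to the original one. Given $x$, the words $a,b,b'$ are independent with the same law. This gives the first claim, since $f=-\ln\pi(0)$. It also gives $\mathbb E|b+b'|=\mathbb E|a+b|=m$, and $|b+b'|=|b\setminus b'|+|b'\setminus b|$.

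(2) The ratio $Z/Z'$ is the sum of the densities $\varphi_b$ over the code, divided by their sum over the subcode. It is invariant under the sign changes of the subcode. So its mean is unchanged if $\varphi_0$ is replaced by the average density of the subcode. That mean equals the index.

(3) Comparing power series gives $e^{\lambda f}\le1+\lambda f+\lambda^2B^2(e^{f/B}-1)$. Take expectations and use $\ln(1+y)\le y$. $\square$

The next lemma turns a code into a dataset whose margin is governed by $B/\sqrt m$.

**Lemma A.3.** Let $\mathcal C$ have length $n$ and satisfy $m>0$ and $\mathbb Ee^{f/B}\le5$, with $B\ge1$. Let $L\ge1$, and let $T\ge CL(Bn/m)^2$ be an integer. Then there is a perfectly symmetric dataset of dimension at most $3nT$, with at most $2^{2nT}$ components and assignment error at most $e^{-L}$, such that:

- a linear classifier is $R$-robust with $R\ge(TL)^{1/4}$;
- $r\le CB\sqrt{L/m}$ with probability at least $1-e^{-L}$.

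If $\mathcal C=\mathbb F_2$, we can also have $d\ge c\sqrt T$.

**Proof:** *Construction.* Set

$$h=T\,\mathbb Ef,\quad\Gamma=20B\sqrt{TL},\quad J=\lceil30\Gamma\rceil,\quad R=\sqrt{2\Gamma},\quad\gamma=\frac{600\,\Gamma}{mT},\quad\eta=e^{-10L}.$$

For $C$ large, the hypothesis gives $T\ge L$ and $mT/n\ge2400\Gamma$. Consequently $\Gamma\ge20L$, $4\gamma n\le1$ and $J\le31\Gamma\le T$.

Let $q$ be the least integer with $2^q\ge e^{h+J/2+3\Gamma}$. Let $H$ be a uniformly random linear map from $\mathcal C^T\times\mathbb F_2^J$ to $\mathbb F_2^q$, and let $e_1$ be the first basis vector. The components are the words $v$ with $Hv=0$, labelled $y_v=+1$, and those with $Hv=e_1$, labelled $y_v=-1$. They have equal weights, identity covariance and means $(y_vR,\ 2(-1)^v)$.

These words form a group, which acts by sign changes. So the dataset is perfectly symmetric provided class $-1$ is nonempty, and it suffices to study a sample $(x_0,x',x'')$ from the zero word. Write $\pi$ and $F=\ln Z$ for the quantities of $\mathcal C^T$ at $x'$. Write $\rho''$ and $Z''$ for those of $\mathbb F_2^J$ at $x''$.

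*Typical samples.* Lemma A.2(3), with $\lambda=\pm\sqrt{L/T}/B$, gives $\Pr(|F-h|>\Gamma)\le2e^{-16L}\le\eta$. Call a word $b\in\mathcal C^T$ *good* if

$$|\ln\pi(b)+h|\le\Gamma,\qquad|b|\le2mT,\qquad G(b):=\sum_{b'}\pi(b')e^{-4\gamma|b\setminus b'|}\le e^{-599\Gamma}.$$

Good words are nonzero, since $G(0)=1$.

For random $x'$ and $b\sim\pi$, each of the three conditions fails with probability at most $\eta$. For the first, use Lemma A.2(1). For the second, $|b|$ is a sum of independent terms in $[0,n]$, and the Chernoff bound gives $e^{-mT/3n}$. For the third, use independence of the blocks and $e^{-y}\le1-y/2$ on $[0,1]$. These give $\mathbb EG(b)\le(1-\gamma m)^T\le e^{-600\Gamma}$, and Markov's inequality applies.

It follows that, outside probability $10\eta$, all of the following hold:

- $0\le x_0\le2R$ and $|F-h|\le\Gamma$;
- the good words have $\pi$-mass at least $1/2$;
- $Z''\le e^{J/2}$, and $\rho''_z\ge e^{-16J}$ for every $z\in\mathbb F_2^J$.

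For the last item we used $\mathbb E\sqrt{Z''}\le(1+e^{-2})^J$ and $\Pr(\sum_j|x_j''|>4J)\le(2e^{-3/2})^J$. Fix such a sample. The probabilities in the next two steps are over $H$.

*Separation.* The coordinate $x_0$ multiplies the likelihood ratios of class $-1$ by $e^{-2Rx_0}\in[e^{-8\Gamma},1]$. So the likelihood ratios of all nonzero components have expected sum at most $2\cdot2^{-q}e^FZ''\le2e^{-2\Gamma}\le\eta$. The zero word is therefore the most probable component, outside probability $\eta$.

*The attack.* A *candidate* is a word $w=(b,z)$ with $b$ good and $z$ arbitrary. There are at least $\frac12e^{h-\Gamma}2^J$ candidates. Let $X$ count those with $Hw=e_1$. Then

$$\mathbb EX\ge\tfrac14e^{(\ln2-1/2)J-4\Gamma}\ge4e^\Gamma.$$

Distinct nonzero binary words are linearly independent, so their images under $H$ are pairwise independent. By Chebyshev's inequality, $X>\mathbb EX/2$ outside probability $\eta$.

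For a candidate $w=(b,z)$, subtract $\gamma$ from each coordinate of $x'$ in $b$. This perturbation has norm at most $\gamma\sqrt{2mT}\le CB\sqrt{L/m}$. Leaving aside $x_0$, the likelihood of any word $v=(b',z')$ relative to $w$ becomes

$$\frac{\pi(b')\rho''_{z'}}{\pi(b)\rho''_z}\,e^{-4\gamma|b\setminus b'|}\ \le\ e^{h+\Gamma+16J}\,\pi(b')\,\rho''_{z'}\,e^{-4\gamma|b\setminus b'|}.\tag{7}$$

For $v=0$ this is at most $e^{-101\Gamma}$, because $\pi(0)\le e^{\Gamma-h}$ and $e^{-4\gamma|b|}\le G(b)$. Let $Y_w$ be the sum of the left side of (7) over the nonzero $v$ with $Hv=0$. By pairwise independence,

$$\mathbb E[Y_w\mid Hw=e_1]\le2^{-q}e^{h+\Gamma+16J}Z''G(b)\le e^{-105\Gamma}.$$

So the expected number of candidates with $Hw=e_1$ and $Y_w>e^{-101\Gamma}$ is at most $\eta\,\mathbb EX$. Outside probability $2\eta$, there are fewer than $\mathbb EX/2$ of them.

Hence some candidate has $Hw=e_1$ and $Y_w\le e^{-101\Gamma}$. After its perturbation, class $+1$ has total relative likelihood at most $2e^{-101\Gamma}$. Class $-1$ has at least $e^{-8\Gamma}$, including the factor from $x_0$. The Bayes-optimal classifier is fooled.

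*Fixing $H$.* Over the sample and $H$ together, separation or the attack fails with probability at most $14\eta$. So for at least nine tenths of the maps $H$, the failure probability over the sample is at most $140\eta\le e^{-L}$. For these maps, class $-1$ is nonempty.

Finally, let $\mathcal C=\mathbb F_2$. Then $h$ is a positive constant times $T$. For a small absolute $\kappa>0$, at most $e^{h/2}$ words of length $T+J\le2T$ have weight at most $\kappa T$. The probability that a nonzero one is a component is at most $2e^{-h/2}<1/2$. When none is, all pairs of means are at distance at least $4\sqrt{\kappa T}$. Some $H$ has both properties. $\square$

**Proof of Theorem 3:** For $\mathcal C=\mathbb F_2$ we have $\mathbb Ee^f=2$ and $m\ge\frac12\Pr(\mathcal N(2,1)\le0)>1/100$. Apply Lemma A.3 with $n=B=1$ and $T=\lfloor n_*/3\rfloor$. $\square$

### A.4 Proof of Theorem 4 – *Perfectly Symmetric*, with Margin Below the Noise

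We need codes for which $B/\sqrt m$ is polynomially small. Fix

$$k=2^{18},\qquad s=k/16,\qquad p_0=e^{-2200},$$

and fix $B_0\ge10$ with $(3e^s)^{1/B_0}\le1+p_0/2$. Say that a code has *type* $(p,B,\ell)$ if $p_0\le p\le1$, $B\ge B_0$, and

$$\mathbb Ee^{f/B}\le1+4p,\qquad\Pr(|b|\ge\ell)\ge p/2.$$

By the estimates just used and Jensen's inequality, $\mathbb F_2$ has type $(1/50,B_0,1)$.

**Lemma A.4.** If $\mathcal C$ has type $(p,B,\ell)$ and $T=\lceil k/p\rceil$, then some linear subcode of $\mathcal C^T$ has type $(p',128B,2^{16}\ell)$ for some $p'$.

**Proof:** Put $B'=128B$, $\ell'=2^{16}\ell=k\ell/4$ and $\lambda=2/B'$. Let $F=\ln Z$ refer to $\mathcal C^T$, and let $h=\mathbb EF$. Since $pT\le2k$, Lemma A.2(3) gives

$$\operatorname{Var}F\le16kB^2,\qquad\mathbb Ee^{2\lambda(F-h)}\le e^{2048}.\tag{8}$$

*Choosing a level.* The function $y\mapsto e^{\lambda(y-h)}\Pr(F\ge y)$ is upper semicontinuous, and by (8) it tends to zero at both ends. Let it attain its maximum $M$ at $y_*$, and put $p'=\Pr(F\ge y_*)$. By maximality,

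$$\Pr(F\ge y_*+y)\le p'e^{-\lambda y}\qquad(y\ge0).\tag{9}$$

Chebyshev's inequality at $y=h-\sqrt{32k}\,B$ gives $M\ge\frac12e^{-46}$. Markov's inequality and (8) give

$$M^2/p'=p'e^{2\lambda(y_*-h)}\le e^{2048}.$$

Hence $p'\ge p_0$.

*Light words are rare.* Call a word *light* if its weight is below $\ell'$, and let $Z_{\rm lt}$ be the part of $Z$ due to light words. In a posterior draw from $\mathcal C^T$, the number of blocks of weight at least $\ell$ is binomial with mean at least $k/2$. A light word has fewer than $k/4$ such blocks. By the Chernoff bound,

$$\mathbb E[Z_{\rm lt}/Z]\le e^{-s}.\tag{10}$$

*Adding parity checks.* Let $q=\max\{0,\lfloor(y_*-s)/\ln2\rfloor\}$. Take the kernel of a uniformly random linear map $H:\mathcal C^T\to\mathbb F_2^q$, and let $Z'$ and $Z'_{\rm lt}$ be the corresponding sums for this subcode. Consider the two nonnegative functions of $H$

$$U=\mathbb E_x(Z')^{1/B'}-1,\qquad V=\mathbb E_x\Big[\mathbf 1_{F\ge y_*}\frac{Z'_{\rm lt}}{Z'}\Big].$$

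We have $\mathbb E_HZ'\le1+2^{-q}e^F\le3e^se^{(F-y_*)_+}$. Integrating (9) gives $\mathbb Ee^{(F-y_*)_+/B'}\le1+p'$. By Jensen's inequality,

$$\mathbb E_HU\le(1+p_0/2)(1+p')-1\le2p'.$$

If $q=0$, then $V\le e^{-s}$ by (10). Otherwise $2^q\le e^{y_*-s}$. We then use $y\le\sqrt y$ on $[0,1]$ and Cauchy–Schwarz to get

$$\mathbb E_HV\le\Big(\mathbb E\Big[\mathbf 1_{F\ge y_*}\frac{2^qZ'_{\rm lt}}Z\Big]\Big)^{1/2}\Big(\mathbb E\Big[\frac Z{2^qZ'}\Big]\Big)^{1/2}.$$

The second expectation is at most 1, by Lemma A.2(2). The first is at most $2e^{-s}$, by (10) and the bound $\mathbb E_H[2^qZ'_{\rm lt}]\le2^q+Z_{\rm lt}$. In both cases $\mathbb E_HV\le\sqrt{2e^{-s}}\le p_0/8$.

By Markov's inequality, some $H$ has both $U\le4p'$ and $V\le p_0/2$. The first inequality is the required moment bound. By the second, a posterior draw from the subcode has weight at least $\ell'$ with probability at least $p'-V\ge p'/2$. $\square$

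**Proof of Theorem 4:** Let $T_0=\lceil k/p_0\rceil$. Starting from $\mathbb F_2$, apply Lemma A.4 $j$ times. The resulting code has

$$n\le T_0^{\,j},\qquad B=2^{7j}B_0,\qquad m\ge2^{16j}p_0/2,\qquad\mathbb Ee^{f/B}\le5.$$

Thus $B/\sqrt m\le C2^{-j}$ and $B/m\le C$.

Take the largest $j$ with $T_0^{\,j}\le N^{1/4}$, and set $L=2^j$ and $T=\lfloor N/3n\rfloor$. With $\beta=\ln2/(4\ln T_0)$, we have $N^\beta/2\le L\le N^{1/8}$. For large $N$,

$$T\ge N^{3/4}/4\ge CL(Bn/m)^2,$$

so Lemma A.3 applies. It gives $R\ge T^{1/4}\ge N^{1/6}$, assignment error at most $e^{-L}$, and $r\le C2^{-j}\sqrt L=C/\sqrt L$ with probability at least $1-e^{-L}$. Take $\alpha=\beta/3$. $\square$

### A.5 Proof of Theorem 5 – *Asymmetric*, with the Largest Loss

**Proof:** Let $n=\lfloor\Delta/2\rfloor$, $\eta=e^{-2L}$ and $M=\lceil2n^2e^n\rceil$. Let $\varphi$ and $\psi$ be the densities of $\mathcal N(0,I_n)$ and $\mathcal N(0,2I_n)$. Draw independent vectors $v_i^y\sim\varphi$ for $i\le M$ and $y=\pm1$.

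The two classes have equal priors. In class $y$, the first coordinate is $x_0\sim\mathcal N(yR,1)$. The other $n$ coordinates are independent of it, with density

$$p_y(x)=(1-\eta)\psi(x)+\eta\sum_{i=1}^M\frac{\varphi(x-v_i^y)}{i\,H_M},\qquad H_M=\sum_{i=1}^M\frac1i\le2n.$$

The asymmetry is $n/2\le\Delta$. Guessing the broad component of class $\operatorname{sign}(x_0)$ has error at most $2\eta\le e^{-L}$. Outside probability $2\eta$, a sample from class $y$ comes from the broad component and has $yx_0\le2R$. We attack such samples.

*Finding a rival.* Put $I(v,x)=\ln(\varphi(x-v)/\psi(x))$. In an auxiliary experiment, let $x=v+g$ with $v,g\sim\varphi$ independent, so that $x\sim\psi$. Then

$$I=\frac n2\ln2+\frac{\|x\|^2}4-\frac{\|g\|^2}2.$$

Each of $\|x\|^2/2$, $\|g\|^2$ and $2\|v-x/2\|^2$ is $\chi^2_n$. Since $n\ge CL$, all three lie in $[0.9n,1.1n]$ outside probability $\eta$. In that case $0\le I<n$ and $\|v-x/2\|\ge\sqrt n/2$.

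By Markov's inequality and pigeonholing, for all $x$ outside a set of $\psi$-measure $2\eta$, there is an integer $0\le j<n$ such that

$$E_x=\{v:\ j\le I(v,x)<j+1,\ \ \|v-x/2\|\ge\sqrt n/2\}$$

has conditional probability at least $1/2n$ given $x$. The conditional density of $v$ is $e^I\varphi(v)$, so $E_x$ has $\varphi$-measure at least $e^{-j-1}/2n$.

Outside probability $e^{-n}\le\eta$, some $v=v_i^{-y}$ with $i\le\lceil2n^2e^{j+1}\rceil$ therefore lies in $E_x$. For the first such index,

$$\frac{e^{I(v,x)}}{i\,H_M}\ge\frac1{13n^3}\ge e^{-4L}.$$

*The attack.* Let $\delta$ point along $v-x/2$ and have norm $100L/\sqrt n\le\sqrt n$. Then

$$I(v,x+\delta)-I(v,x)=\langle\delta,v-x/2\rangle-\|\delta\|^2/4\ge25L.$$

Hence $p_{-y}(x+\delta)\ge e^{19L}\psi(x+\delta)$.

The vectors $v_i^y$ of the sample's own class are independent of $x+\delta$, and at every fixed point $p_y$ has mean $\psi$. So $p_y(x+\delta)\le e^{2L}\psi(x+\delta)$ outside probability $\eta$. The coordinate $x_0$ favours class $y$ by a factor at most $e^{4R^2}=e^{16L}$. The wrong class therefore wins.

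Averaged over the vectors $v_i^{\pm}$, the attack fails with probability at most $6\eta\le e^{-L}$. Some fixed choice of these vectors does at least as well. Finally, $100L/\sqrt n\le CR\sqrt{L/\Delta}$. $\square$
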